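# Phase Retrieval with an Unknown Background: A Sharp Threshold for Generic Uniqueness and Efficient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier phase retrieval with background information recovers a sample on the premise that the pixels around it are known. We show that this premise can be dropped when several samples are imaged on the same background. We consider $T$ complex samples on a known cube of $N=n^d$ pixels, a completely unknown complex background on the rest of a grid of $M=m^d$ pixels, and no oversampling. In every dimension, the threshold for uniqueness of almost every configuration, up to a global phase and the twin image, is $M=2N(T-1)/(T-2)$. Only one value of $M$ is left undecided. In this generic sense two patterns never suffice, three suffice once $M\ge4N$, and the threshold ratio tends to $2$ as $T$ grows.

We also give two polynomial-time methods. The first uses three patterns and needs $m\ge100n$ with $m$ large. For Gaussian perturbations of arbitrary bounded pixel values, with high probability it amplifies small measurement errors at most polynomially. The second uses a bounded number of noiseless patterns. For large $n$ it recovers almost every configuration at any fixed ratio $M/N>2^d+2$, the ratio that Yuan, Yang, Leng and Wang require of a known background. If the samples are sufficiently close to one another, an iterated version works at any fixed ratio above $2$.

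## 1. Introduction

In crystallography and coherent diffraction imaging (CDI), the detector records only the modulus of a Fourier transform, and phase retrieval (PR) must supply the rest. A known background around the sample makes this much easier. This paper asks whether the background has to be known at all.

### 1.1. Problem formulation

Let $m=n+k$ with $n,k\ge1$, and put
$$G=\{0,\dots,m-1\}^d,\qquad \Omega=\{0,\dots,n-1\}^d,\qquad M=m^d,\qquad N=n^d .$$
A *sample* is a complex array on $G$ that vanishes outside $\Omega$. A *background* is a complex array on $G$ that vanishes on $\Omega$. With $\mathrm j=\sqrt{-1}$ and $o=\frac{n-1}{2}(1,\dots,1)$, write
$$\hat{\mathbf z}(\omega)=\sum_{l\in G}z_l\,e^{-2\pi \mathrm j\langle l-o,\omega\rangle/m},\qquad \omega\in G .$$
Centering at $o$ does not affect the moduli. The problem is
$$\text{Find } \mathbf y,\mathbf x_1,\dots,\mathbf x_T\qquad\text{s.t.}\quad |\hat{\mathbf x}_t+\hat{\mathbf y}|^2=b_t\ \text{ on } G,\quad t=1,\dots,T, \tag{1.1}$$
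where the samples $\mathbf x_t$ and the common background $\mathbf y$ are all unknown.

The data do not change if all arrays are multiplied by one unimodular constant. Nor do they change if each array is replaced by its twin $(\bar z_{2o-l})_l$, with indices modulo $m$, since this conjugates $\hat{\mathbf z}$. The *trivial solutions* are therefore those obtained by applying one orthogonal map of $\mathbb C=\mathbb R^2$ to all Fourier values. "Almost every" (a.e.) refers to Lebesgue measure on the configurations $(\mathbf y,\mathbf x_1,\dots,\mathbf x_T)$.

### 1.2. Previous works

Yuan and Wang [2] introduced the model with one pattern and a known Gaussian background, and gave the uniqueness condition $k\ge3n-1$ for $d=1$. Yuan, Yang, Leng and Wang [1] extended it to
$$M\ge 2N+(2n-1)^d\approx(2^d+2)N, \tag{1.2}$$
and bounded the error caused by a bias in the background. Their aim was to reduce the required background information, guided by the proposal of Miao, Sayre and Chapman [3] that a ratio above $2$ should suffice. Holographic PR [4] and the continuous background problem of [5] also assume a known reference.

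Unknown references appear in vectorial PR and double-blind holography [6, 7, 8, 9]. Those methods rely on support constraints for both interfering signals. In (1.1) the background fills the rest of the grid, its autocorrelation is aliased, and neither it nor any sample is observed alone. Blind ptychography [10] concerns an unknown multiplicative mask rather than an additive background.

The experimental counterpart of (1.1) is in situ CDI [11]. There a changing specimen is imaged beside a static structure, and both are reconstructed iteratively. We know of no earlier uniqueness theorem or provable method for (1.1).

### 1.3. Works in this paper

- First, we locate the uniqueness threshold for a.e. configuration, for every $d$ and $T$, up to one value of $M$ (Theorem 2.1).
- Second, we give a direct method that uses three patterns, the least possible number. For $m\ge100n$ and $m$ large, it is exact and polynomially stable with high probability on Gaussian perturbations of any bounded configuration (Theorem 3.1).
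- Last, we show that a fixed relative margin in (1.2) lets linear algebra recover a.e. configuration from a bounded number of noiseless patterns. For sufficiently close samples, any fixed ratio above $2$ is enough (Theorem 3.4). Both statements are for large $n$.

For $1\le r\le m$, let $V_r$ be the span of the functions $e^{-2\pi\mathrm j\langle l,\omega\rangle/m}$ on $G$, where each $l_i$ runs from $-\frac{r-1}2$ to $\frac{r-1}2$ in unit steps. This space has dimension $r^d$ and is closed under conjugation, and $V_rV_{r'}\subset V_{r+r'-1}$. Its real-valued elements form $V_r^{\mathbb R}$. The transforms of samples form $V:=V_n$. The Euclidean norm of grid values is written $\|\cdot\|$.

We use the linear coordinates
$$u=\hat{\mathbf x}_1+\hat{\mathbf y}\in\mathbb C^G,\qquad g_t=\hat{\mathbf x}_t-\hat{\mathbf x}_1\in V ,$$
so that $g_1=0$. Both $u$ and $\mathbf g=(g_2,\dots,g_T)$ range freely, and (1.1) becomes
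$$b_1=|u|^2,\qquad b_t-b_1=\bar ug_t+u\bar g_t+|g_t|^2 . \tag{1.3}$$

## 2. Theoretical analysis of the model

### 2.1. Uniqueness of the solution

**Theorem 2.1.**

(i) *If $T\ge3$ and*
$$(T-2)(M-1)\ge2(T-1)N-1, \tag{2.1}$$
*then for a.e. configuration every solution of (1.1) is trivial.*

(ii) *If $(T-2)M<2(T-1)N-1$, which always holds for $T\le2$, then for a.e. configuration (1.1) has a continuum of nontrivial solutions.*

*Remark.* For given $N$ and $T\ge3$, exactly one integer $M$ satisfies neither condition. For $T=3$, (2.1) reads $M\ge4N$. This means $k\ge3n$ in 1-D and $k\ge n$ in 2-D. The bounds in [1] are $k\ge3n-1$ and $k\ge1.45n$. They concern one pattern and every sample, but require the whole background to be known.

Three lemmas precede the proof. The first eliminates the background at a single frequency.

**Lemma 2.2.** *For $f,g,w\in\mathbb C$ put*
$$A=|f|^2,\quad B=|g|^2,\quad E+\mathrm jD=\bar fg,\quad b=|w|^2,\quad p=|w+f|^2-b,\quad q=|w+g|^2-b,$$
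$$c^*=\big(B,\,-2E,\,A,\,2B(E-A),\,2A(E-B),\,-4D^2,\,AB(A+B-2E)\big),$$
$$\phi=(p^2,pq,q^2,p,q,b,1),\qquad \eta=(p^2,pq,q^2,p,q,1).$$
*Then*
$$2\mathrm jDw=(p-A)g-(q-B)f,\qquad \langle c^*,\phi\rangle=0, \tag{2.2}$$
*and every $c\in\mathbb R^7$ satisfies*
$$c_6^*\langle c,\phi\rangle=\langle h,\eta\rangle,\qquad h=(c_6^*c_i-c_6c_i^*)_{i\ne6}. \tag{2.3}$$
*If $D\neq0$ and $c\notin\mathbb Rc^*$, then $\langle c,\phi\rangle\ne0$ for a.e. $w$.*

*Proof.* Substituting $p-A=\bar wf+w\bar f$ and $q-B=\bar wg+w\bar g$ gives the first identity. Its squared modulus is the second, and (2.3) follows. If $D\ne0$, then $w\mapsto(p,q)$ is an affine bijection. If also $c\notin\mathbb Rc^*$, then $h\ne0$, so $\langle h,\eta\rangle$ is a nonzero polynomial in $(p,q)$. ∎

For $S\subset G$, let $\operatorname{rk}S$ be the dimension of the restriction of $V$ to $S$. The next bound uses the footprint method of coding theory [12].

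**Lemma 2.3.** *If $M\ge2N$ and $\emptyset\ne S\ne G$, then*
$$2\operatorname{rk}S-1\ge\frac{2N-1}{M-1}\,|S| .$$

*Proof.* This is clear if $\operatorname{rk}S=N$, so assume $\operatorname{rk}S<N$. Then $n\ge2$. Put $\nu=n/m$.

Every function on $G$ is a unique polynomial in $\zeta_i=e^{-2\pi\mathrm j\omega_i/m}$ with exponents in $G$. Up to a unimodular factor, $V$ consists of the polynomials with exponents in $\Omega$. Let $U\subset G$ be the set of lexicographic leading exponents of the nonzero polynomials that vanish on $S$. Then $|U|=M-|S|$ and $0\notin U$. Multiplying by $\zeta_i$ and reducing modulo $\zeta_i^m-1$ shows that $U$ is closed upwards in $G$.

Let $U_i$ be the part of $U$ whose last $d-i$ coordinates are less than $n$. Then $U_d=U$ and $U_0=U\cap\Omega$. Also $|U_0|\ge N-\operatorname{rk}S>0$.

Call an axis-parallel line *mixed* if it meets both $U_0$ and $\Omega\setminus U_0$. Mixed lines exist, and after renumbering the coordinates their directions are $1,\dots,r$. Membership in $U_0$ does not depend on the other coordinates. So each of these $r$ directions has at least $n^{d-r}\ge d-r+1$ mixed lines.

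A line in direction $i$ that contains $s\ge1$ points of $U_{i-1}$ contains $s+k$ points of $U_i$, and $\nu(s+k)-s=(1-\nu)(n-s)$. Hence $\nu|U_i|-|U_{i-1}|$ is always nonnegative, and it is at least $(1-\nu)(d-r+1)$ for $i\le r$. Summing with weights $\nu^{i-1}$ gives
$$\nu^d|U|-|U_0|\ge(d-r+1)(1-\nu^r)\ge1-\nu^d\ge\tfrac12 .$$
Therefore $\operatorname{rk}S\ge N-|U_0|\ge\frac NM|S|+\frac12$. Finally $\frac{2N}M\ge\frac{2N-1}{M-1}$, because $M\geq 2N$. ∎

We use the following theorem of Lovász [13]; a full proof is in [14, §§5–7]. Let $F_e$ be finitely many nonzero subspaces of a finite-dimensional real vector space. For a generic hyperplane $H$,
$$\dim\sum_e(F_e\cap H)=\min\sum_{\mathcal S}\Big(\dim\sum_{e\in\mathcal S}F_e-1\Big),$$
where the minimum is over partitions of the index set into parts $\mathcal S$. We apply it as Lovász and Yemini [15] did for planar frameworks.

**Lemma 2.4.** *Let $\ell_e$ be finitely many nonzero linear forms on a real space $X$ of dimension $R$, extended complex-linearly to $X+\mathrm jX$. Write $r(\mathcal S)=\dim\operatorname{span}\{\ell_e:e\in\mathcal S\}$. Suppose that $\sum_{\mathcal S}(2r(\mathcal S)-1)\ge2R-1$ for every partition. Then for a.e. $v\in X+\mathrm jX$, the numbers $|\ell_e(v)|$ determine $v$ up to a global phase and finitely many choices.*

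*Proof.* Write $v=v'+\mathrm jv''$. Take $F_e=\mathbb R\ell_e\times\mathbb R\ell_e$ and $H=\{(\alpha,\beta)\in X^*\times X^*:\alpha(v'')=\beta(v')\}$. For generic $v$, the line $F_e\cap H$ is spanned by $(\ell_e(v')\ell_e,\ell_e(v'')\ell_e)$, which is half the differential of $|\ell_e(v)|^2$. So $\Phi=(|\ell_e|^2)_e$ has generic rank at least $2R-1$.

By Hardt's theorem [16, Theorem 9.3.2], the image of $\Phi$ splits into finitely many semialgebraic sets over each of which $\Phi$ is semialgebraically trivial. If the preimage of such a set has positive measure, it contains an open set. The set then has dimension at least $2R-1$, so its fibers have dimension at most one. Such a fiber contains only finitely many disjoint circles, hence finitely many phase orbits. ∎

### 2.2. Proof of Theorem 2.1

For (ii), the real dimension $2M+2(T-1)N$ of the configuration space exceeds the number $TM$ of measurements by at least two. Near a.e. point the measurement map has constant rank, so its fiber is locally a manifold of dimension at least two. The trivial solutions form at most two circles.

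For (i), note that (2.1) gives $M-1\ge2N$, so Lemma 2.3 applies. The exceptional sets below are semialgebraic, so Fubini's theorem applies to them.

**Step 1: one frequency can be spared.** Fix $\omega_0\in G$ and put $G'=G\setminus\{\omega_0\}$. We claim that for a.e. $(u|_{G'},\mathbf g)$, the data on $G'$ determine $\mathbf g$ up to a global phase and finitely many choices.

Apply Lemma 2.4 to $X=\mathbb R^{G'}\times(V^{\mathbb R})^{T-1}$, with the forms $u(\omega)+g_t(\omega)$ indexed by $G'\times\{1,\dots,T\}$. Here $R=M-1+(T-1)N$. Define
$$\beta(0)=0,\qquad\beta(1)=1,\qquad \beta(s)=2+\frac{2N(s-1)-1}{M-1}\quad(s\ge2).$$
For a nonempty index set $\mathcal S$, let $s_\omega$ count its elements with frequency $\omega$. We show that
$$2r(\mathcal S)-1\ge\sum_{\omega\in G'}\beta(s_\omega). \tag{2.4}$$

Let $a$ be the number of $\omega$ with $s_\omega\geq1$. For $t\ge2$, let $S_t$ be the set of $\omega$ such that $(\omega,t)\in\mathcal S$ and $(\omega,t')\in\mathcal S$ for some $t'<t$. At each frequency, subtract the form with the least $t$ from the others. The resulting system is block triangular in $u,g_T,\dots,g_2$. Hence
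$$r(\mathcal S)\ge a+\sum_{t\ge2}\operatorname{rk}S_t .$$

If all $S_t$ are empty, (2.4) follows from $2a-1\ge a$. Otherwise let $i\ge1$ of them be nonempty. Lemma 2.3 gives
$$2r(\mathcal S)-1\ge2a+\frac{2N-1}{M-1}\sum_{s_\omega\ge1}(s_\omega-1)+(i-1).$$
Since $i\ge s_\omega-1$ for every $\omega$, we have $i-1\ge\sum_{s_\omega\ge2}\frac{s_\omega-2}{M-1}$. This proves (2.4).

The ratio $\beta(s)/s$ decreases for $s\ge2$, because $2(M-1)\ge2N+1$. Condition (2.1) says exactly that $\beta(T)\le T$. So $\beta(s)\ge s\beta(T)/T$ for $0\le s\le T$. Summing (2.4) over any partition therefore gives at least $(M-1)\beta(T)=2R-1$, and the claim follows.

**Step 2: the spare frequency rejects false candidates.** This step adapts the vertex-removal argument of rigidity theory [17], [18, Lemma 4.1].

Fix a generic $(u|_{G'},\mathbf g)$, one of its finitely many candidates $\mathbf g'$, and indices $2\le s<t\le T$. Apply Lemma 2.2 to $(f,g)=(g_s,g_t)(\omega_0)$ and $w=u(\omega_0)$. Generically $D\ne0$. Mark the corresponding quantities of $\mathbf g'$ with primes, and suppose that $(A',B',E')\ne(A,B,E)$. We show that for a.e. $w$, the candidate cannot be extended to fit the data at $\omega_0$.

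If $A'=B'=0$, an extension forces $p=0$, which fails for a.e. $w$. Otherwise $c^{*\prime}\notin\mathbb Rc^*$. Indeed, $c^{*\prime}=\kappa c^*$ would give $(A',B',E')=\kappa(A,B,E)$. Since $D^2=AB-E^2$, the sixth coordinate would give $\kappa^2=\kappa$, and both roots have been excluded. An extension forces $\langle c^{*\prime},\phi\rangle=0$, which fails for a.e. $w$ by Lemma 2.2.

This holds for every $\omega_0$. So for a.e. configuration and every solution $(u',\mathbf g')$, the planar vectors $g_t(\omega)$ and $g'_t(\omega)$ have the same Gram matrix at each $\omega$. By (1.3), the same is true when $u(\omega)$ and $u'(\omega)$ are included. Hence there are orthogonal maps $O_\omega$ of $\mathbb C$ with
$$u'(\omega)=O_\omega u(\omega),\qquad g_t'(\omega)=O_\omega g_t(\omega).$$

**Step 3: $O_\omega$ does not depend on $\omega$.** By Lemma 2.3, the evaluations on $X=V^{\mathbb R}$ satisfy the hypothesis of Lemma 2.4. So for a.e. $g_2$, the equation $|g_2'|=|g_2|$ has finitely many solutions in $V$ up to a phase. Also $g_2$ has no zero on $G$, so $g_2$ and $g_2'$ leave two choices for each $O_\omega$. Up to a global phase, $O=(O_\omega)$ thus lies in a finite list that depends only on $g_2$.

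For each listed $O$, the set $\{v\in V:Ov\in V\}$ is a real subspace. If it is proper, a.e. $g_3$ avoids it. Hence we may assume that $OV\subset V$.

Write $Ov=\alpha v+\gamma\bar v$ with functions $\alpha,\gamma$ on $G$. Applying this to $v$ and $\mathrm jv$ shows that $\alpha V\subset V$ and $\gamma V\subset V$. Suppose that one of the two functions is not constant, and let $S$ be one of its level sets. The indicator of $S$ is a polynomial in that function, so it multiplies $V$ into $V$. Then $\operatorname{rk}S+\operatorname{rk}(G\setminus S)=N$. Lemma 2.3 now gives $2N-2\ge(2N-1)\frac M{M-1}$, which is false. So $O$ is constant and the solution is trivial. ∎

## 3. Methods to find the ground truth

In this section $n\ge2$. We count exact arithmetic operations, and a singular value decomposition of order $m$ counts as $O(m^3)$ of them.

### 3.1. Quadric fitting method

Let $T=3$, $f=g_2$ and $g=g_3$. Apply Lemma 2.2 at each frequency with $w=u$. The vector $\phi$ is known, since $b=b_1$, $p=b_2-b_1$ and $q=b_3-b_1$. The vector $c^*$ is unknown, but it is band-limited and free of the background. It can therefore be fitted linearly.

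This extends the ellipse fitting used in interferometry with unknown constant phase steps [19]. Once $A,B,E$ are known, what remains is the sign problem and the vectorial PR problem of [8, 6].

The method works on lines of $G$. *Generation $i$* consists of the $m^{i-1}$ lines in direction $i$ on which $\omega_{i+1}=\dots=\omega_d=0$. For $i\ge2$, the point $\omega_i=0$ of such a line lies on a line of generation $i-1$. Generation $d$ covers $G$.

On one line the problem is one-dimensional. There we write $\omega$ for the running coordinate and $V$ for the one-dimensional space. Let $\mathcal T_i$ be the real trigonometric polynomials in $\omega$ of period $m$ and degree at most $i(n-1)$. Then $A,B,E,D\in\mathcal T_1$.

**Algorithm 1 (quadric fitting).** For $i=1,\dots,d$, perform the following on every line of generation $i$.

1. Find a unit $c\in\mathcal T_1^3\times\mathcal T_2^3\times\mathcal T_3$ minimizing the norm of $L_1c=\langle c,\phi\rangle$. Divide it by the value of $(c_2^2-4c_1c_3)/c_6$ at $\omega=0$. Set $B=c_1$, $E=-c_2/2$, $A=c_3$ and $W=-c_6/4$.
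2. Find a unit $H\in\mathcal T_1$ minimizing the norm of $L_2H=2WH'-W'H$. Set $D=\sqrt{W(0)}\,H/H(0)$.
3. Find a unit $(H_1,H_2)\in V^2$ minimizing the norm of $L_3(H_1,H_2)=AH_2-(E+\mathrm jD)H_1$. Set $(f,g)=\sqrt{A(0)}\,(H_1,H_2)/H_1(0)$.
4. Set $u=\big((p-A)g-(q-B)f\big)/(2\mathrm jD)$.
5. If $i\ge2$, apply to $u,f,g$ the real-linear map of $\mathbb C$ that sends $f(0),g(0)$ to the values found at that point in generation $i-1$.

*Output:* the inverse transforms $\tilde{\mathbf z}_1,\tilde{\mathbf z}_2,\tilde{\mathbf z}_3$ of $u$, $u+f$, $u+g$, taken from generation $d$.

The cost is $O(m^{d+2})$, and no initialization is needed.

**Theorem 3.1.** *For every $d\geq1$ and $a>0$ there are $C$ and $m_0$ with the following property. Let $m\ge\max(100n,m_0)$. Let the pixels of $\mathbf y,\mathbf x_1,\mathbf x_2,\mathbf x_3$ on their supports be independent circular complex Gaussian variables. Their means are arbitrary of modulus at most $1$, and they have a common standard deviation $\sigma\in[m^{-a},1]$.*

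*With probability at least $1-1/m$, the following holds for all data with $\max_t\|\tilde b_t-b_t\|_\infty\le\varepsilon\le m^{-C}$. For some trivial solution $(\mathbf y',\mathbf x'_1,\mathbf x'_2,\mathbf x'_3)$, the output of Algorithm 1 satisfies*
$$\max_t\|\tilde{\mathbf z}_t-\mathbf x_t'-\mathbf y'\|\le m^C\varepsilon .$$

Write $X\lesssim Y$ for $X\le m^{C}Y$, where $C$ depends only on $d$ and $a$. On $V_r$ with $r\le m$, the grid norm, the coefficient norm and the supremum norm on $\mathbb R$ are equivalent in this sense.

On a line, put $\zeta=e^{-2\pi\mathrm j\omega/m}$ and write $f=\zeta^{-(n-1)/2}P_f(\zeta)$, and similarly for $g$. For a polynomial of formal degree $r$, let $P^\dagger(\zeta)=\zeta^r\overline{P(1/\bar\zeta)}$. The next two lemmas are proved in the appendices.

**Lemma 3.2.** *In the setting of Theorem 3.1, on each line the following hold with probability at least $1-m^{-d-1}$.*

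(a) *$\|u\|,\|f\|,\|g\|\lesssim1$.*

(b) *$|D|\gtrsim1$ at the grid points, and $|D|+|D'|\gtrsim1$ on $\mathbb R$.*

(c) *$|P|+|Q|\gtrsim1$ on $|\zeta|\le1$, for all $P\in\{P_f,P_f^\dagger\}$ and $Q\in\{P_g,P_g^\dagger\}$.*

(d) *$\|\langle h,\eta\rangle\|\gtrsim\|h\|$ for all $h\in\mathcal H:=\mathcal T_3^3\times\mathcal T_4^2\times\mathcal T_5$.*

**Lemma 3.3.**

(a) *Let $P,H$ be pairs of polynomials of formal degree $r<m/2$. Suppose that $\|P\|\lesssim1$ and that $|P|,|P^\dagger|\gtrsim1$ on $|\zeta|\le1$. Then $\operatorname{dist}(H,\mathbb CP)\lesssim\|H_1P_2-H_2P_1\|$.*

(b) *Let $m\geq 100n$ and $D,H\in\mathcal T_1$. Suppose that $\|D\|\lesssim1$ and that $|D|+|D'|\gtrsim1$ on $\mathbb R$. Then $\operatorname{dist}(H,\mathbb RD)\lesssim\|DH'-D'H\|$.*

*Proof of Theorem 3.1.* There are at most $2m^{d-1}$ lines, so Lemma 3.2 holds on all of them with probability at least $1-1/m$. Fix a line. By (a) and (b), also $|f|,|g|\gtrsim1$ at its grid points. Conjugating $u,f,g$ preserves (a)–(d) and reverses the sign of $D$, so we may assume $D(0)>0$.

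The exact operators $L_1,L_2,L_3$ have the null vectors $c^*$, $D$ and $(f,g)$. We first show that each operator $L$, with its null vector $v^*$, satisfies
$$\operatorname{dist}(v,\operatorname{span}v^*)\lesssim\|Lv\| . \tag{3.1}$$

For $L_1$, let $\delta=\|L_1c\|$. The vector $h$ in (2.3) lies in $\mathcal H$, so $\|h\|\lesssim\delta$ by (d). We have
$$c_6^*(c_1A-c_3B)=h_1A-h_3B .$$
Dividing by $c_6^*=-4D^2$ on the grid gives $\|c_1A-c_3B\|\lesssim\delta$.

The pair $\zeta^{n-1}(B,A)=(P_gP_g^\dagger,P_fP_f^\dagger)$ is fixed by $\dagger$. Its modulus is $\gtrsim1$ on the disc: by (c), wherever $P_f$ or $P_f^\dagger$ is small, neither $P_g$ nor $P_g^\dagger$ is. Lemma 3.3(a) therefore gives $\|c_1-\kappa B\|\lesssim\delta$ for some $\kappa$, which we may replace by its real part. Dividing $h_1=c_6^*c_1-c_6B$ by $B$ on the grid gives $\|c_6-\kappa c_6^*\|\lesssim\delta$. Dividing the other $h_i$ by $c_6^*$ then gives $\|c-\kappa c^*\|\lesssim\delta$.

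For the other two operators,
$$L_2H=2D(DH'-D'H),\qquad L_3(H_1,H_2)=\bar f\,(fH_2-gH_1).$$
Divide by $D$ and $\bar f$ on the grid. Then (3.1) follows from Lemma 3.3(b), and from Lemma 3.3(a) with $P=(P_f,P_g)$.

Now let $\tilde L$ be the operator that the algorithm forms, and suppose $\|\tilde L-L\|\lesssim\varepsilon$. A unit minimizer $v$ satisfies $\|Lv\|\le2\|\tilde L-L\|$. By (3.1), $\|v-\kappa v^*\|\lesssim\varepsilon$ with $1\lesssim|\kappa|\lesssim1$, provided $\varepsilon\le m^{-C}$.

The normalization in step 1 removes $\kappa$, because $(c_2^*)^2-4c_1^*c_3^*=c_6^*$. Step 2 also removes $\kappa$, and step 3 removes it up to a phase. These operations, and step 4, divide by or take roots of numbers of modulus $\gtrsim1$ only.

The data give $\|\tilde L_1-L_1\|\lesssim\varepsilon$, and each step supplies the corresponding bound for the next. So steps 1–4 return $(u,f,g)$ up to one orthogonal map per line, with error $\lesssim\varepsilon$. By (a) and (b), step 5 aligns this map with that of the previous generation, again with error $\lesssim\varepsilon$. There are only $d$ generations, which proves the theorem. ∎

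### 3.2. Annihilation method

With more patterns, the background can be much smaller. We look for short filters that cancel the samples, as in the subspace method of blind channel identification [20]. Fix an integer margin $s\ge1$. Sums over $t$ run from $2$ to $T$, and $\mathbb C$ is identified with $\mathbb R^2$.

**Algorithm 2 (annihilation).**

1. Compute $\mathcal K=\{\mathbf a\in V_{s+1}^{T-1}:\sum_ta_t(b_t-b_1)\in V_{2n+s-1}\}$.
2. Compute the space of $\mathbf h\in(V^{\mathbb R})^{T-1}$ with $\sum_ta_th_t=0$ for all $\mathbf a\in\mathcal K$. Choose an orthonormal basis $\mathbf h',\mathbf h''$ and put $v_t=(h_t',h_t'')^{\mathrm T}$.
3. Solve the linear equations $b_t-b_1=2w^{\mathrm T}v_t+v_t^{\mathrm T}\Gamma v_t$ for $w:G\to\mathbb R^2$ and a symmetric $2\times2$ matrix $\Gamma$.

*Output:* $g_t=\Gamma^{1/2}v_t$ and $u=\Gamma^{-1/2}w$.

For close samples, such as consecutive frames of a movie, we use a linearized version $\Psi$. Its input is $\mathbf r=(r_2,\dots,r_T)$, an estimate of $(2\operatorname{Re}\bar ug_t)_t$. It modifies the three steps as follows and has the same output formula.

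1. $\mathcal K$ is spanned by the lowest $(T-1)(s+1)^d-2(n+s)^d$ eigenvectors of the form $\|\sum_ta_tr_t\|^2$.
2. $\mathbf h',\mathbf h''$ are the lowest two orthonormal eigenvectors of $\sum_{\mathbf a}\|\sum_ta_th_t\|^2$, where $\mathbf a$ runs over an orthonormal basis of $\mathcal K$.
3. $w$ is the least squares solution of $r_t=2w^{\mathrm T}v_t$. Then $\Gamma^{-1}$ is the least squares solution of $b_1=w^{\mathrm T}\Gamma^{-1}w$.

Starting from $\mathbf g^0=0$, we iterate
$$(u^{i+1},\mathbf g^{i+1})=\Psi\big((b_t-b_1-|g_t^i|^2)_t\big). \tag{3.2}$$

**Theorem 3.4.** *Let $T\ge2(\lceil(n-1)/s\rceil+1)^d+2$, and let the data be noiseless.*

(i) *If $M\ge2(n+s)^d+(2n+s-1)^d$, then for a.e. configuration Algorithm 2 returns a trivial solution, in time polynomial in $TM$.*

(ii) *Let $M\ge2(n+s)^d$. For a.e. $(u,\mathbf e)\in\mathbb C^G\times V^{T-1}$ there is $\delta_0>0$ with the following property. If $\mathbf g=\delta\mathbf e$ and $0<\delta<\delta_0$, then the distance from the iterates (3.2) to the set of trivial solutions tends to zero R-linearly.*

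*Remark.* Taking $s=\lceil\epsilon n\rceil$, the value $T=2(\lceil1/\epsilon\rceil+1)^d+2$ suffices for all $n$. For small $\epsilon$ and large $n$, the required ratios $M/N$ approach $2^d+2$ in (i) and $2$ in (ii). Setting $s=0$ in the condition of (i) gives exactly (1.2).

**Lemma 3.5.** *Under the condition of (i), for a.e. $u$ the map $(\alpha,\beta,\gamma)\mapsto\bar u\alpha+u\beta+\gamma$ is injective on $V_{n+s}^2\times V_{2n+s-1}$. Under the condition of (ii), the same holds with $\gamma$ omitted.*

*Proof.* Let $K\le M$ be the dimension of the domain. We use Rado's theorem [21, §11.2]. Given $M$ finite sets of vectors, it says that $K$ independent vectors can be chosen from distinct sets if, for every $i$, the union of any $i$ of the sets has rank at least $K-M+i$.

For each $\omega$, take the three rows obtained from $u(\omega)=0,1,\mathrm j$. They span the evaluations of all components at $\omega$. The orthogonal projector onto $V_r$ has constant diagonal $r^d/M$. The rank of its compression to a set $S$ is at least its trace, so $V_r$ restricted to $S$ has dimension at least $|S|r^d/M$.

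The rows attached to $S$ thus have rank at least $|S|K/M\ge K-M+|S|$. So some $u$ gives an injective map. A maximal minor is then a nonzero polynomial in $(u,\bar u)$, and a.e. $u$ works. ∎

**Lemma 3.6.** *Under the hypotheses of either part of Theorem 3.4, for a.e. $\mathbf g$ the map*
$$\Sigma:V_{s+1}^{T-1}\to V_{n+s}^2,\qquad\Sigma\mathbf a=\Big(\sum_ta_tg_t,\ \sum_ta_t\bar g_t\Big)$$
*is onto. Moreover, the $\mathbf h\in V^{T-1}$ with $\sum_ta_th_t=0$ for all $\mathbf a\in\ker\Sigma$ form the plane spanned by $\mathbf g$ and $\bar{\mathbf g}$.*

*Proof.* Replace $\bar{\mathbf g}$ by an independent variable $\mathbf g'$. The pairs $(\mathbf g,\mathbf g')$ for which $\Sigma$ is onto and the space of $\mathbf h$ has dimension at most two form a Zariski open set. Indeed, wherever a maximal minor of $\Sigma$ is nonzero, $\ker\Sigma$ has a basis that depends rationally on the pair. A nonzero polynomial cannot vanish identically on $\mathbf g'=\bar{\mathbf g}$. So it suffices to find one such pair.

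Since $n+s\le m$, we may regard the elements of each $V_r$ involved as polynomials of degree less than $r$ in each variable. Choose a set $J\subset\{0,\dots,n-1\}$ of size $\lceil(n-1)/s\rceil+1$ that contains both endpoints and has gaps at most $s$. Let $(g_t,g_t')$ run through $(\zeta^l,0)$ and $(0,\zeta^l)$ for $l\in J^d$, and let the remaining pairs be zero.

Then $\Sigma$ is onto, and the zero pairs force their $h_t$ to vanish. Within each of the two families, neighbors $l\le l'$ in $J^d$ give the relation $h_{l'}=\zeta^{l'-l}h_l$. So $h_l=\zeta^lh_0$, and the corner $l=(n-1,\dots,n-1)$ forces $h_0$ to be constant. The dimension is therefore at most two.

Finally, $\mathbf g$ and $\bar{\mathbf g}$ always satisfy the equations, and they are independent for a.e. $\mathbf g$. ∎

*Proof of Theorem 3.4.* (i) By (1.3),
$$\sum_ta_t(b_t-b_1)=\bar u\sum_ta_tg_t+u\sum_ta_t\bar g_t+\sum_ta_t|g_t|^2 ,$$
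and the last sum lies in $V_{2n+s-1}$. So $\mathcal K=\ker\Sigma$ by Lemma 3.5. By Lemma 3.6, step 2 finds the span of $\operatorname{Re}\mathbf g$ and $\operatorname{Im}\mathbf g$. Hence $g_t=Lv_t$ for one invertible real $2\times2$ matrix $L$.

The pair $w=L^{\mathrm T}u$, $\Gamma=L^{\mathrm T}L$ solves step 3. A second solution would give, at some $\omega$, a nonzero polynomial of degree at most two vanishing at $0,g_2(\omega),\dots,g_T(\omega)$. For generic $\mathbf g$ this is impossible, since $T\ge6$. The output is therefore the image of $(u,\mathbf g)$ under the orthogonal matrix $\Gamma^{1/2}L^{-1}$.

(ii) Put $r_t^*=2\operatorname{Re}\bar ue_t$. At the input $\mathbf r^*$, the two lemmas show that the kernels of the two quadratic forms have exactly the prescribed dimensions. Both least squares problems have full column rank, because the $e_t(\omega)$ span the plane and $u$ takes three pairwise nonparallel values. As in (i), $\Psi(\mathbf r^*)=(u,\mathbf e)$ up to an orthogonal map.

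Spectral subspaces separated by a gap, and least squares solutions of full rank, vary smoothly. So $\Psi$ is smooth near $\mathbf r^*$, up to the orthogonal map that comes from the choice of $\mathbf h',\mathbf h''$. The squared moduli $Q(\mathbf r)$ of its $\mathbf g$-output do not depend on this choice. Let $K$ be a Lipschitz constant for $Q$ on a ball about $\mathbf r^*$.

Scaling the input of $\Psi$ by $\delta$ scales $\mathbf g$ by $\delta$ and leaves $u$ unchanged. Write the inputs in (3.2) as $\delta\mathbf r^i$. Then
$$\mathbf r^0=\mathbf r^*+\delta Q(\mathbf r^*),\qquad \mathbf r^{i+1}=\mathbf r^*+\delta\big(Q(\mathbf r^*)-Q(\mathbf r^i)\big).$$
For small $\delta$, $\mathbf r^0$ lies in the ball and $\delta K<1$. Hence $\|\mathbf r^i-\mathbf r^*\|\le(\delta K)^i\|\mathbf r^0-\mathbf r^*\|$, and the smoothness of $\Psi$ completes the proof. ∎

## 4. Conclusion

For generic complex data, a background need not be known if it stays fixed while the sample changes. Uniqueness then holds at the parameter count, up to one value of $M$. Three patterns allow polynomially stable recovery of randomly perturbed data at a large constant ratio. A bounded number of patterns allows exact recovery near the bound of [1].

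Several questions remain. Real-valued data form a null set and are not covered. The constant $100$ and the exponent in Theorem 3.1 are not optimized, and the exponent we obtain is very large. We have not estimated $\delta_0$ or the noise sensitivity of Algorithm 2, and the methods have not been tested numerically. We do not know an efficient method for three patterns at $M=4N$.

## Appendix A. The proof of Lemma 3.2

We exclude a bounded number of events, each of probability at most $m^{-d-2}$. Throughout, $m$ is large.

**Parts (a)–(c).** Part (a) follows from Gaussian tails. The coefficients of $P_f$ are independent circular Gaussians with a common variance at least $\sigma^2$. The same holds for the coefficients of $P_g$ conditionally on $f$. Given $f$, the values $g(\omega)$ and $g'(\omega)$ are independent, because the frequencies of $V$ sum to zero. Their variances are $\gtrsim1$, since $n\ge2$.

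Recall that $D=\operatorname{Im}\bar fg$ and $D'=\operatorname{Im}(\bar f'g+\bar fg')$. At a fixed point we obtain
$$\mathbb P(|D|\le t\mid f)\lesssim\frac t{|f|},\qquad \mathbb P(|D|+|D'|\le t\mid f)\lesssim\min\Big(1,\frac{t^2}{|f|^2}\Big)\le\Big(\frac t{|f|}\Big)^{3/2}.$$
The value of $f$ has density $\lesssim1$ on $\mathbb C$. So the unconditional probabilities are $\lesssim t$ and $\lesssim t^{3/2}$. In (c), the constant terms of $P$ and $Q$ alone give $\mathbb P(|P(\zeta)|+|Q(\zeta)|\le t)\lesssim t^4$.

On the event (a), all these functions have Lipschitz constants $\lesssim1$. Take union bounds over the grid, over a net of $\lesssim t^{-1}$ points of a period, and over a net of $\lesssim t^{-2}$ points of the disc, respectively. The failure probabilities are $\lesssim t$, $t^{1/2}$ and $t^2$. Choosing $t=m^{-C}$ with $C$ large proves (b) and (c).

**Part (d).** The proof combines small-ball estimates with nets adapted to the size of the coordinates, in the manner of [23].

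*Small-ball estimate.* Given $\mathbf x_2-\mathbf x_1$ and $\mathbf x_3-\mathbf x_1$, the pixels of $\mathbf x_1+\mathbf y$ are independent Gaussians of variance at least $\sigma^2/3$. So we may write $u=u^0+\xi$, where the $\xi(\omega)$ are i.i.d. circular Gaussians of variance $M\sigma^2/3$, independent of $(u^0,f,g)$.

Condition on $(u^0,f,g)$, assuming (b) and $\|u^0\|,\|f\|,\|g\|\lesssim1$. The pairs $(p,q)(\omega)$ are then independent Gaussians. Their means, covariances and inverse covariances are $\lesssim1$.

The Carbery–Wright inequality [22] states that a nonzero real polynomial $Z$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|Z|\le t(\mathbb EZ^2)^{1/2})\le C\sqrt t$. Hence there is $\Lambda=m^C\ge m^{d+2}$ such that
$$\mathbb P\big(|\langle v,\eta(\omega)\rangle|\le t|v|\big)\le(\Lambda t)^{1/2}\qquad(v\ne0,\ t>0). \tag{A.1}$$
Enlarging $\Lambda$, we also have $|\eta(\omega)|\le\Lambda$ on the event (a).

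Put $K=10^7$ and $\ell=K\log\Lambda$. It suffices to bound by $1/\Lambda$ the probability of the following event: all $|\eta(\omega)|\le\Lambda$, and some $h\in\mathcal H$ has $\sup_{\mathbb R}|h|=e^\ell$ and $|\langle h,\eta\rangle|\le1$ on the grid. Suppose that such an $h$ exists.

*Localization.* We have $\dim\mathcal H=44n-38\le0.44m$, and all degrees are at most $m/20$. By Bernstein's inequality, $|h(\omega_0)|\ge e^\ell/2$ at some grid point $\omega_0$.

Take the Dirichlet kernel of degree $\lfloor m/(250\lceil\ell\rceil)\rfloor$, centered at $\omega_0$ and normalized to equal $1$ there. At cyclic distance $\rho$ from $\omega_0$, its modulus is at most $\min(1,125\lceil\ell\rceil/\rho)$. Multiply $h$ by its $\lceil\ell\rceil$-th power, and call the product $h$ again.

The new $h$ lies in the space $\mathcal H'$ obtained by raising all degrees by $\lfloor m/250\rfloor$. This space has dimension at most $0.49m$ and degrees at most $0.054m$. We still have $\sup|h|\le e^\ell$, $|h(\omega_0)|\ge e^\ell/2$ and $|\langle h,\eta\rangle|\le1$. In addition, $|h|\le1$ outside the set $I$ of at most $801\ell$ grid points within distance $400\ell$ of $\omega_0$.

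*Levels.* Let $\lambda_\omega$ be the least of $1,\Lambda,\dots,\Lambda^K$ that is at least $|h(\omega)|$. Thus $\lambda_\omega=1$ outside $I$. We claim that
$$\Pi:=\prod_\omega\lambda_\omega\ge e^{\ell^2/8}. \tag{A.2}$$
Let $J=\lfloor\ell/4\rfloor$. Suppose that $|h|\le e^{\ell/2}$ at $J$ of the $2J$ points $\omega_0\pm1,\dots,\omega_0\pm J$. Interpolate the component of $h$ along $h(\omega_0)$ at these $J$ points. The Lagrange coefficients at $\omega_0$ have total modulus at most
$$\sum_{i=0}^{J-1}\frac{J^{J-1}}{i!\,(J-1-i)!}\le(2e)^J .$$
Bernstein's inequality gives $|h^{(J)}|\le0.34^Je^\ell$, so the remainder is at most $e^\ell(0.34J)^J/J!\le0.93^Je^\ell$. Therefore
$$|h(\omega_0)|\le(2e)^Je^{\ell/2}+0.93^Je^\ell<e^\ell/2,$$
a contradiction. So at least $J+1$ grid points have $|h|>e^{\ell/2}$, which gives (A.2).

*Covering.* Fix $\omega_0$ and levels that equal $1$ outside $I$ and satisfy (A.2). The elements of $\mathcal H'$ with these levels lie in the ellipsoid $\sum_\omega\lambda_\omega^{-2}|h(\omega)|^2\le m$.

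Let $\mu_i\le1$ be the eigenvalues of this quadratic form, with orthonormal eigenvectors $e_i$. At most $6|I|$ of the $\mu_i$ differ from $1$. By translation invariance, $\sum_i|e_i(\omega)|^2=\dim\mathcal H'/m\le0.49$. Concavity of the logarithm gives
$$\sum_i\log\mu_i\ge\sum_i\sum_\omega|e_i(\omega)|^2\log\lambda_\omega^{-2}\ge-0.98\log\Pi .$$

Project the ellipsoid onto the span of the $e_i$ with $\mu_i<1$. By comparing volumes, this projection is covered by at most $3^{6|I|}\Pi^{0.49}$ balls of radius $\sqrt m$. The complementary projection lies in one such ball. So the set of elements with the given levels contains a $3\sqrt m$-net of size at most $3^{6|I|}\Pi^{0.49}$.

*Union bound.* The net point $h^\circ$ nearest to $h$ satisfies $|\langle h^\circ,\eta\rangle|\le1+3\sqrt m\,\Lambda\le\Lambda^2$ on the grid. Where $\lambda_\omega>1$, it also satisfies $|h^\circ(\omega)|>\lambda_\omega/\Lambda$. By (A.1) and independence, a fixed net point does this with probability at most
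$$\prod_{\omega\in I}\Lambda^2\lambda_\omega^{-1/2}=\Lambda^{2|I|}\Pi^{-1/2}.$$
There are at most $m(K+1)^{|I|}$ choices of $\omega_0$ and the levels. By (A.2), the total probability is at most
$$m\big(729(K+1)\Lambda^2\big)^{801\ell}e^{-\ell^2/800}\le\Lambda^{2403\ell}e^{-\ell^2/800}\le e^{-\ell^2/1000}\le\Lambda^{-1}.$$
This proves (d). ∎

## Appendix B. The proof of Lemma 3.3

(a) We use the $\bar\partial$ construction familiar from the corona problem [24]. Let $\delta=\|H_1P_2-H_2P_1\|$, and put $\psi=\langle H,P\rangle/|P|^2$ on the closed disc, with the Hermitian product. Then
$$|H-\psi P|=\frac{|H_1P_2-H_2P_1|}{|P|}\lesssim\delta,\qquad|\bar\partial\psi|=\frac{|\langle H-\psi P,P'\rangle|}{|P|^2}\lesssim\delta .$$
By the Cauchy–Pompeiu formula, $\psi$ differs from a holomorphic function by $\lesssim\delta$, uniformly on the closed disc. So on the unit circle, the part of $\psi$ with negative frequencies has $L^2$ norm $\lesssim\delta$.

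For $H^\dagger$ and $P^\dagger$, the same construction gives the function $\bar\psi$ on the circle. So the part of $\psi$ with positive frequencies is also $\lesssim\delta$. With $\kappa$ the mean of $\psi$ on the circle, we get $\|H-\kappa P\|\lesssim\delta$.

(b) Let $\delta=\|DH'-D'H\|$. For real $\omega$ and $0<t\le1$,
$$|D(\omega+\mathrm jt)-D(\omega)-\mathrm jtD'(\omega)|\lesssim t^2 .$$
Since $D$ and $D'$ are real on $\mathbb R$, we have $|D(\omega)+\mathrm jtD'(\omega)|\gtrsim t$. So for $t=m^{-C}$ with $C$ large, $|D|\gtrsim1$ on the line $\operatorname{Im}\omega=t$.

On this line $|(H/D)'|\lesssim\delta$. Integrating over one period gives $|H-\kappa D|\lesssim\delta$ there, for some constant $\kappa$. The Fourier coefficients on this line and on $\mathbb R$ differ by bounded factors, so $\|H-\kappa D\|\lesssim\delta$. Replacing $\kappa$ by its real part does not increase this norm. ∎
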